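# The Number of Linear Programs Needed to Differentiate a Lexicographic Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimal values of a lexicographic linear program with p objectives, together with their lexicographic directional derivative in q − 1 prescribed directions, can be found by solving pq linear programs. This work determines how far that count can be reduced when the constraint matrix is accessed only through an exact solver that may return any optimal primal-dual pair. No bound on the data is assumed, and the hard instances have dimensions polynomial in p and q. If each program contains one copy of the constraint matrix, a deterministic method needs exactly pq programs in the worst case. If each may contain k copies, the optimal number is Θ(⌈p/k⌉⌈q/k⌉). In particular, one linear system with 2(p + q − 1) copies and no prescribed weights gives the whole derivative. Finally, a randomized method that never errs uses max{p,q}·min{p,q}^{o(1)} single-copy programs in expectation, and max{p,q} are necessary.

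**Keywords** Lexicographic Linear Programming · Lexicographic Differentiation · Oracle Complexity · Lower Bounds · Randomized Algorithms

**Mathematics Subject Classification (2020)** 49J52 · 68Q17 · 90C05 · 90C29 · 90C31

## 1 Introduction

A lexicographic linear program (LLP) minimizes several linear objectives in order of priority. Its optimal values are piecewise linear in the right-hand side, so equation solvers and optimizers for models that contain LLPs need generalized derivatives. Gomez, Höffner, Khan and Barton [1] showed how to compute the lexicographic directional derivative (LD-derivative) [2,3] of these values. Their method solves one linear program (LP) for each optimal value and one for each entry of the derivative. With p objectives and q − 1 directions, this makes pq LPs. The count looks wasteful, since q primal vectors and p dual vectors certify the whole answer, and every LP returns one vector of each kind.

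Other methods for LLPs also solve a sequence of LPs [4,5], or use specialized pivoting schemes [6,7], or compute with infinitesimals [8,9]. Weighted sums give one ordinary LP, but valid weights must first be obtained from the data [10,11]. The polynomial-size optimality systems of Lee et al. [12] need no weights, but contain complementarity constraints. Oracle lower bounds for LPs are known for separation oracles [13] and for matrix-vector products [14], whereas here one call solves an entire LP. We know of no earlier lower bound on the number of LPs needed for an LD-derivative.

In this paper, we show that the count in [1] cannot be lowered even by one by a deterministic method that sees the constraint matrix only through LPs containing a single copy of it. The method may use all primal and dual information, fix variables, add rows and columns, and choose weights adaptively. It must be correct whichever optimal solutions the solver returns, and it has no prior bound on the data. We also show how much is gained by larger LPs and by randomization. Section 2 introduces certificates and the model of computation. Section 3 proves the lower bound and the two upper bounds. Section 4 gives an example, and Section 5 discusses the scope of the results.

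## 2 Mathematical Preliminaries

Let [p] = {1,…,p}. The ith unit vector is e_i and the all-ones vector is **1**. We write x ⪰ 0 if x is zero or its first nonzero entry is positive. The position of that entry is ord(x), with ord(0) = ∞. Rows and columns of a matrix X are written X_{a·} and X_{·a}. Elements of [p]×[q] are called *cells*. A set D of cells is a *lower set* if (i,j) ∈ D implies [i]×[j] ⊂ D.

For κ ≥ 1, a vector β is *κ-steep* if β ≥ 0 and β_j ≥ κβ_{j+1} for all consecutive entries. If x ⪰ 0 has order j < ∞ and β is κ-steep, then xᵀβ ≥ β_j(x_j − ‖x‖₁/κ). So once κ is large, xᵀβ ≥ 0 for all κ-steep β, strictly if β_j > 0.

### 2.1 LLPs and Their LD-Derivatives

Let A ∈ ℝ^{m×n}, and let C ∈ ℝ^{p×n} have rows c_1ᵀ,…,c_pᵀ. On F = {Av : v ≥ 0}, define

h(z) = lex min {Cv : Av = z, v ≥ 0}.

Let B = [b_1 … b_q] ∈ ℝ^{m×q}, where b_1 is the base point and M = [b_2 … b_q] is the matrix of directions. The following is Assumption 3.1 of [1] in our notation.

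**Assumption 2.1** (a) Cv ⪰ 0 whenever Av = 0 and v ≥ 0. (b) The rows of A, together with c_1ᵀ,…,c_{p−1}ᵀ, are linearly independent. (c) b_1 ∈ int(F).

Under this assumption h is piecewise linear [1]. Put h^{(−1)} = h and h^{(j)} = [h^{(j−1)}]′(b_{j+1}; ·). The LD-derivative is h′(b_1;M) = [h^{(0)}(b_2) … h^{(q−2)}(b_q)]. The task is to compute

H = [h(b_1) h′(b_1;M)] ∈ ℝ^{p×q}. (1)

### 2.2 Certificates

**Definition 2.1** Let X ∈ ℝ^{n×q}, Λ ∈ ℝ^{p×m} and S = C − ΛA. The pair (X,Λ) is a *certificate* for (A,B,C) if AX = B and, for every a ∈ [n], we have X_{a·} ⪰ 0, S_{·a} ⪰ 0, and one of these two vectors is zero. Its *value* is CX = ΛB.

Certificates are a basis-free form of lexicographically optimal bases [4–6,15], and the next lemma uses the standard arguments for such bases.

**Lemma 2.1** *(a) If (A,B,C) has a certificate of value H, then*

v ≥ 0, Av = Bβ ⟹ Cv − Hβ ⪰ 0, (2)

Aᵀλ ≤ Cᵀγ ⟹ Hᵀγ − Bᵀλ ⪰ 0. (3)

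*(b) Under Assumption 2.1 a certificate exists, and every certificate has the value (1).*

*Proof:* The vectors in (2) and (3) equal Sv and Xᵀ(Cᵀγ − Aᵀλ). Each is a nonnegative combination of lexicographically nonnegative vectors, which proves (a).

For small ε > 0, the LP with cost Σε^{i−1}c_i and right-hand side Σε^{j−1}b_j is feasible by Assumption 2.1(c). It is bounded by Assumption 2.1(a), applied to finitely many generators of {v ≥ 0 : Av = 0}. Hence one basis 𝔅 is primal and dual feasible along a sequence ε ↓ 0. Let Λ = C_𝔅A_𝔅⁻¹, and let X equal A_𝔅⁻¹B on 𝔅 and zero elsewhere. This is a certificate.

Now take any certificate, of value H. Choose κ so that Xβ ≥ 0 for all κ-steep β. By (2), h(Bβ) = Hβ for these β. If (β_{j+1},…,β_q) is κ-steep, then so is (1, εβ_{j+1},…,εβ_q) for small ε ≥ 0. Taking difference quotients, induction on j gives

h^{(j−2)}(Σ_{l≥j} β_l b_l) = Σ_{l≥j} β_l He_l

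for κ-steep (β_j,…,β_q). The choice (1,0,…,0) proves (1). □

### 2.3 The Model of Computation

An algorithm knows B and C and has unlimited computing power. It learns about A only by making calls.

**Definition 2.2** A *solver call of width k* submits an LP

min {gᵀx : Gx = w, x ≥ 0}, G = G_0 + Σ_{s=1}^k L_s A_s R_s, A_s ∈ {A, Aᵀ}.

The algorithm chooses g, w, G_0, L_s and R_s, of any compatible sizes. The solver returns an optimal primal-dual pair (x,π), or a Farkas vector proving primal or dual infeasibility. It may also report Gx and Gᵀπ.

Inequalities and free variables can be used without increasing the width. The pq LPs of [1] have width one. The lower bound applies to a more general kind of call.

**Definition 2.3** A *call of type (r,l)*, with r + l ≥ 1, is a question about A with the following property. For each A there are a correct answer, r vectors v and l vectors λ, such that the answer stays correct for every A′ with A′v = Av and A′ᵀλ = Aᵀλ for these vectors. The vectors are called *witnesses*.

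A solver call of width k has type (k,k), because the correctness of its answer depends on A only through Gx and Gᵀπ. Reading a column or a row of A has type (1,0) or (0,1).

An algorithm is *correct* if it stops and outputs (1) for every A satisfying Assumption 2.1 and every sequence of correct answers. A randomized algorithm must do so for every outcome of its random choices.

## 3 Complexity of LD-Derivatives of Lexicographic Linear Programs

### 3.1 The Lower Bound

**Theorem 3.1** *For all positive integers p, q, K there are m, n = O((p+q)K²) and matrices B, C with entries in {0,1,2} for which the following holds. Every correct deterministic algorithm has a run, on some A satisfying Assumption 2.1, whose calls have types (r_t,l_t) with*

Σ_t min{r_t,q}·min{l_t,p} ≥ pq or Σ_t (r_t + l_t) > K. (4)

The proof uses a resisting oracle in the sense of Nemirovski and Yudin [16]. By (2) and (3), a primal vector bounds H from above and a dual vector bounds it from below. The oracle changes A after each call, so that an entry of H is fixed only where a new primal bound meets a new dual bound.

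We first build an auxiliary triple (A,B,C). It is the direct sum of a core and K + 2 identical *reserves*: A is block diagonal, the blocks of B are stacked, and those of C are placed side by side. The core is

A_c = I_{p+q}, B_c = [**1**e_1ᵀ ; I_q], C_c = [I_p 0],

where a semicolon separates block rows. Each reserve contains:

- for each i ∈ [p], a *cost group* of K + 1 variables, each with a zero column in A and the column e_i in C;
- for each j ∈ [q], a *direction group* of K + 1 variables and K + 1 equations, with the block I_{K+1} in A, rows e_jᵀ in B, and zero cost;
- K + q *spare variables*, with zero columns in A and C;
- K + p *spare equations*, with zero rows in A and B.

The initial certificate has X = B_c and Λ = C_c on the core. The rows of X on direction group j are e_jᵀ. All other entries of X and Λ are zero.

Given a lower set D, call i ∈ [p] *open* if (i,q) ∉ D, and let j_D(i) be the least j with (i,j) ∉ D. Likewise, call j ∈ [q] open if (p,j) ∉ D, and let i_D(j) be the least i with (i,j) ∉ D. The open indices form final segments of [p] and [q], and both functions are nonincreasing.

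**Definition 3.1** A *state* consists of a matrix A, a certificate (X,Λ) for (A,B,C) with all entries of Λ in ]−2,2[, subspaces 𝒱 ⊂ ℝⁿ and 𝒲 ⊂ ℝᵐ, a lower set D, and a set of *unused* reserves, subject to three conditions.

(a) The rows and columns of A, the rows of X and the columns of Λ that belong to unused reserves have their initial values.

(b) For each open i there is a *primal lever* uⁱ ∈ ℝⁿ, zero on the unused reserves, with

Auⁱ ⊥ 𝒲, Cuⁱ ∈ e_i + span{e_{i′} : i′ > i}, uⁱ_a ≠ 0 ⟹ ord(X_{a·}) ≤ j_D(i).

(c) For each open j there is a *dual lever* (yʲ,σʲ) ∈ ℝᵐ×ℝⁿ, zero on the unused reserves, with

Aᵀyʲ + σʲ ⊥ 𝒱, −Bᵀyʲ ∈ e_j + span{e_{j′} : j′ > j}, σʲ_a ≠ 0 ⟹ ord(S_{·a}) ≤ i_D(j).

The subspaces record the witnesses. The levers allow the entries of H outside D to move in either direction. Initially 𝒱 and 𝒲 are zero, D is empty, and all reserves are unused. The initial levers lie in the core: uⁱ = e_i and (yʲ,σʲ) = (−e_{p+j}, 0).

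**Lemma 3.1** *Take a state of value H with an unused reserve. Enlarge 𝒱 by r vectors and 𝒲 by l vectors, where r, l ≥ 0 and both dimensions stay at most K. There is a state with these enlarged subspaces and one fewer unused reserve whose matrix A′, lower set D′ and value H′ satisfy:*

*(i) A′v = Av for v ∈ 𝒱, and A′ᵀλ = Aᵀλ for λ ∈ 𝒲;*

*(ii) |D′| ≤ |D| + min{r,q}·min{l,p};*

*(iii) H′_{ij} ≠ H_{ij} for every (i,j) ∉ D′.*

*Proof:* See Appendix A. □

*Proof of Theorem 3.1:* The algorithm is run on the padded triple

Ā = [A I −I], B, C̄ = [C 2e_1**1**ᵀ 2e_1**1**ᵀ],

whose dimensions are O((p+q)K²). The certificate of a state extends to this triple by adding zero rows to X, since every new column of S has a positive first entry. Assumption 2.1(a) then follows from (2) with β = 0. Part (c) holds because F = ℝᵐ. Part (b) holds while some reserve is unused: in a vanishing combination of the rows, its cost groups force the coefficients of the objectives to vanish, and the identity block does the same for the other coefficients.

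Suppose that a correct algorithm has no run satisfying (4). Answer each call correctly for the current Ā. Add its witnesses to 𝒱 and 𝒲, dropping the padding coordinates, and apply Lemma 3.1. By (i), all answers given so far remain correct, so the transcript is always the beginning of a run on the current matrix. Hence there are at most K witnesses in total, and the algorithm stops after at most K calls.

At that point |D| < pq by (ii). Apply Lemma 3.1 once more with r = l = 0, which still leaves an unused reserve. The same run is now valid for two matrices satisfying Assumption 2.1. By (iii) and Lemma 2.1(b), they require different outputs. This is a contradiction. □

**Corollary 3.1** *For all p and q there are B and C, with m, n = O(p²q²(p+q)), such that:*

*(a) Every correct deterministic algorithm that uses solver calls has a run whose widths k_t satisfy Σ_t min{k_t,p}·min{k_t,q} ≥ pq. For width one, the pq calls of [1] are therefore exactly optimal.*

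*(b) There are a matrix and a solver on which every run of every correct randomized algorithm using solver calls of width one makes at least max{p,q} calls.*

*Proof:* Take K = 2pq. A call of width k ≥ max{p,q} contributes pq to the sum in (a), and any other call contributes at least k. So either alternative in (4) gives (a).

For (b), use the initial matrix. If a run makes T < max{p,q} calls, apply Lemma 3.1 once to all its witnesses. Then |D′| ≤ min{T,q}·min{T,p} < pq, so the run is also valid for a matrix with a different value. □

**Remark 3.1** Take K = 2pq + K′. A deterministic algorithm then needs pq solver calls of width one even if it also gets K′ rows, columns or matrix-vector products of A for free.

### 3.2 One Linear Program and the Trade-off with Width

Let N = p + q − 1. Consider unknowns v_s ∈ ℝⁿ, λ_s ∈ ℝᵐ and τ_s ∈ ℝ for s ∈ [N], and read any unknown with a nonpositive index as zero. Impose τ_1 = 1 and, for all s ∈ [N],

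Av_s = Σ_{j=1}^q τ_{s+1−j} b_j, v_s ≥ 0, (5)

Aᵀλ_s ≤ Σ_{i=1}^p τ_{s+1−i} c_i, (6)

Σ_{i=1}^p c_iᵀ v_{s+1−i} = Σ_{j=1}^q b_jᵀ λ_{s+1−j}. (7)

This system is linear. Apart from 0 and ±1, its coefficients are entries of A, B and C, up to sign. It is a version of the homogeneous primal-dual system of Goldman and Tucker [17] for truncated power series. The unknown series Στ_sε^{s−1} acts as a multiplier that makes coefficients nonnegative, an idea that goes back to Poincaré [18].

**Theorem 3.2** *Let (A,B,C) have a certificate of value H, as it does under Assumption 2.1. Then (5)–(7) is feasible, and every solution satisfies*

Cv_s = Σ_{j=1}^s τ_{s+1−j} He_j for all s ∈ [q]. (8)

*Since τ_1 = 1, one solver call of width 2(p + q − 1) determines H by forward substitution.*

*Proof:* Put βˢ = (τ_{s+1−j})_{j∈[q]} and γˢ = (τ_{s+1−i})_{i∈[p]}. For any τ,

Σ_i (Hβ^{s+1−i})_i = Σ_{i,j} H_{ij} τ_{s+2−i−j} = Σ_j (Hᵀγ^{s+1−j})_j. (9)

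For feasibility, take τ_s = κ^{s−1} with κ large, v_s = Xβˢ and λ_s = Λᵀγˢ. The vectors βˢ and γˢ are κ-steep, which gives (5) and (6). Equation (7) becomes (9).

Now take any solution, and put ξˢ = Cv_s − Hβˢ and ηˢ = Hᵀγˢ − Bᵀλ_s. These are lexicographically nonnegative by (2) and (3). Subtracting (9) from (7) gives

Σ_i ξ^{s+1−i}_i + Σ_j η^{s+1−j}_j = 0. (10)

We show by induction on s that every term of (10) is zero. For i′ < i ≤ s, the entry ξ^{s+1−i}_{i′} is a term of equation number s − i + i′, so it vanishes by induction. Hence ξ^{s+1−i}_i ≥ 0. The same argument applies to η, and terms with a nonpositive superscript are zero. All terms are thus nonnegative, so all vanish.

For s ≤ q and i ≤ p, the entry ξˢ_i is a term of equation number s + i − 1 ≤ N. This proves (8). □

For smaller widths, H is computed in blocks. Let I = {i_0+1,…,i_1} and J = {j_0+1,…,j_1}. Let the subscript 0 select the objectives in [i_0] or the columns of B in [j_0]. Define

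Â = [A −B_0 ; C_0 −H_{00}], B̂ = [B_J ; H_{0J}], Ĉ = [C_I −H_{I0}]. (11)

This triple uses one copy of A, and only entries of H in [i_1]×[j_1] outside I×J. For a single cell it gives the corresponding LP of [1].

**Lemma 3.2** *If (A,B,C) has a certificate of value H, then (Â,B̂,Ĉ) has one of value H_{IJ}.*

*Proof:* Put Z = ζe_1ᵀ and Z′ = e_1ζ′ᵀ, with positive vectors ζ ∈ ℝ^{j_0} and ζ′ ∈ ℝ^{i_0}. Set

X̂ = [X_J + X_0Z ; Z], Λ̂ = [Λ_I + Z′Λ_0 −Z′].

Multiplication gives ÂX̂ = B̂, ĈX̂ = H_{IJ} and Ĉ − Λ̂Â = [S_I + Z′S_0 0].

Choose ζ sufficiently steep and then scale it up. Wherever X_0 has a nonzero row, the row of X_J + X_0Z then has a positive first entry. Wherever X_0 has a zero row, the row of X_J is already lexicographically nonnegative. Choose ζ′ in the same way for the columns of S. Complementarity is inherited from (X,Λ). □

**Theorem 3.3** *Let ω = max{1,p/k}·max{1,q/k}. Over all instances satisfying Assumption 2.1, of arbitrary dimensions, the optimal worst-case number of solver calls of width at most k for a deterministic algorithm lies between ω and 36ω.*

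*Proof:* Since ω = pq/(min{k,p}·min{k,q}), the lower bound is Corollary 3.1(a).

For the upper bound, let s = max{1, ⌊(k+2)/4⌋}, so that s ≥ k/5. Partition [p]×[q] into a grid of blocks with sides at most s, and treat them row by row using Lemma 3.2. If s = 1, each block is the value of one LP of width one. Otherwise Theorem 3.2 computes it with width at most 4s − 2 ≤ k. The number of calls is ⌈p/s⌉⌈q/s⌉ ≤ 36ω. □

In particular, the least width at which one call suffices lies between max{p,q} and 2(p + q − 1).

### 3.3 Randomized Computation

**Theorem 3.4** *Let μ = min{p,q} ≥ 16 and ν = max{p,q}. Under Assumption 2.1, a correct randomized algorithm computes H with an expected number of solver calls of width one that is at most*

ν·exp(O(√(ln μ · ln ln μ))).

*The bound holds for all dimensions, all data and all choices made by the solver.*

For μ < 16, the method of [1] already uses at most 15ν calls. By Corollary 3.1(b), the bound is optimal up to the factor μ^{o(1)}.

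The algorithm learns a weight that is large enough for one part of H and then tries it on other parts. For a positive integer κ, let

βʲ(κ) = (κ^{j−1},…,κ,1,0,…,0) ∈ ℝ^q,

and define γⁱ(κ) ∈ ℝᵖ likewise. With β_{q+1} = 0, every β ∈ ℝ^q satisfies

β = Σ_l (β_l − κβ_{l+1}) β^l(κ). (12)

So the κ-steep vectors supported on [j] are the nonnegative combinations of β¹(κ),…,βʲ(κ). Define the convex cones

𝒫_i = {β : some v ≥ 0 has Av = Bβ and ord(Cv − Hβ) > i},

𝒬_j = {γ : some λ has Aᵀλ ≤ Cᵀγ and ord(Hᵀγ − Bᵀλ) > j}.

A cell (i,j) is *κ-good* if βʲ(κ) ∈ 𝒫_i and γⁱ(κ) ∈ 𝒬_j. A certificate shows that all cells are κ-good for large κ. By (12), if all cells of a lower set are κ-good, they stay good when κ increases.

The algorithm maintains an integer κ and a lower set D of κ-good cells on which H is known. It starts with κ = 1 and D = ∅. A block I×J is *ready* if D contains all cells of [i_1]×[j_1] outside the block.

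**Lemma 3.3** *For a ready cell, one call of width one yields its entry of H and an integer κ′ ≥ κ for which the cell is κ′-good.*

**Lemma 3.4** *For a ready block I×J, a test with |I| + |J| calls of width one decides whether all its cells are κ-good. If they are, the test also yields H_{IJ}.*

*Proof:* Both lemmas are proved in Appendix B. □

*Proof of Theorem 3.4:* We use Chan's technique [19] of testing subproblems in random order and recursing only when a test fails. Fix an integer ρ ≥ 2. A ready block with sides at most ρᵈ is added to D as follows.

1. If d = 0, apply Lemma 3.3.
2. Otherwise, cut each side into at most ρ intervals of length at most ρ^{d−1}. Take the antidiagonals of the resulting grid in increasing order.
3. Visit the sub-blocks of each antidiagonal in uniformly random order. Test each by Lemma 3.4, and recurse if the test fails.

Each sub-block is ready when visited, and the output is correct for every order.

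The *threshold* of a block is the least κ for which all cells of [i_1]×[j_1] are κ-good. It depends only on the instance. A test fails exactly when κ is below the threshold. Once a block has been added, κ is at least its threshold, and κ never decreases. So the sth test on an antidiagonal can fail only if that sub-block has a larger threshold than all s − 1 earlier ones. This has probability at most 1/s.

Let E_d be the supremum of the expected number of calls at depth d, over all instances, starting states and solvers. Then E_0 = 1 and

E_d ≤ 2ρ^{d+1} + 2ρ(1 + ln ρ)E_{d−1}.

With g = 2(1 + ln ρ) ≥ 2, this implies E_d/ρᵈ + 2ρ ≤ g(E_{d−1}/ρ^{d−1} + 2ρ). Hence E_d ≤ (2ρ+1)(gρ)ᵈ.

Take d = ⌈√(ln μ / ln ln μ)⌉ and ρ = ⌈μ^{1/d}⌉, so that μ ≤ ρᵈ ≤ 2ᵈμ. Cut [p]×[q] into ⌈ν/μ⌉ consecutive blocks with sides at most μ, and add them in order. The expected total is at most 2ν(2ρ+1)(2g)ᵈ, which has the stated form. □

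## 4 Example Solved by One Linear System

**Example 4.1** Consider the LLP from Appendix C of [1], with

A = [1 0 1 0 ; 1 1 0 1], c_1 = −e_1, c_2 = −e_2.

Take the base point b_1 = (1,1) and the direction b_2 = (−1,0), so that N = 3. One solution of (5)–(7) is

τ = (1,1,1), v_1 = e_1, v_2 = v_3 = e_2, λ_1 = (−1,0), λ_2 = λ_3 = (0,−1).

Equation (8) gives h(b_1) = Cv_1 = (−1,0) and h′(b_1;b_2) = C(v_2 − τ_2v_1) = (1,−1). This agrees with the closed form h(z) = (−min{z_1,z_2}, −max{0, z_2 − z_1}). By Theorem 3.2, every other solution gives the same result.

## 5 Conclusions

When the constraint matrix is accessed only through an LP solver, the method of [1] is exactly optimal among deterministic methods that use one copy of the matrix per call. For p = q it makes p² calls. Calls with k ≤ p copies reduce this to Θ(p²/k²), and randomization with one copy reduces it to p^{1+o(1)}.

These results count exact solver calls. They do not bound running time, and the numbers τ_s and κ may be large. The lower bound does not apply to methods that read the whole matrix or know a bound on its encoding length. It also needs many more constraints than directions, as when only a few components of the right-hand side vary. Some such restriction is unavoidable, since m calls of type (0,1) reveal A. Finally, the directions here are prescribed, as the chain rule requires. We leave open whether a deterministic method needs Ω(pq) calls to find an arbitrary element of the B-subdifferential.

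## Appendices

### Appendix A

**Proof of Lemma 3.1.** From now on 𝒱 and 𝒲 denote the enlarged subspaces. Select an unused reserve and call it the *current* reserve.

*Step 1: most levers survive.* Let λ_1,…,λ_l be the vectors added to 𝒲. For each open i, put φ_i = (λ_sᵀAuⁱ)_{s∈[l]}. Let I be the set of open i with φ_i ∉ span{φ_{i′} : i′ > i}. These φ_i are linearly independent, so |I| ≤ min{l,p}.

For open i ∉ I, subtract from uⁱ a combination of the old levers u^{i′}, i′ > i, so that Auⁱ ⊥ 𝒲. The other conditions in Definition 3.1(b) persist, because j_D(i′) ≤ j_D(i). The same elimination on the dual levers leaves an exceptional set J with |J| ≤ min{r,q}. All surviving levers vanish on the current reserve.

*Step 2: the other levers are replaced.* For any proper subspace of ℝ^{K+1} there is a vector θ ≥ 0 with a zero entry such that **1** − θ is orthogonal to the subspace. To find it, scale a nonzero orthogonal vector so that its largest entry is 1, and subtract it from **1**.

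For i ∈ I, apply this to the projection of 𝒱 onto cost group i of the current reserve. On that group, replace the columns S_{·a} = e_i by θ_a e_i. Choose a variable a_i of the group with θ_{a_i} = 0, and set uⁱ = e_{a_i}. Then Auⁱ = 0 and Cuⁱ = e_i.

For j ∈ J, apply it to the projection of 𝒲 onto the equations of direction group j of the current reserve. On that group, replace the rows X_{a·} = e_jᵀ by θ_a e_jᵀ. Choose a variable a′_j of the group with θ_{a′_j} = 0. Set σʲ = e_{a′_j}, and let yʲ be minus the unit vector of its equation. Then Aᵀyʲ + σʲ = 0 and −Bᵀyʲ = e_j.

The modified matrices X̃ and S̃ satisfy

(S̃ − S)v = 0 for v ∈ 𝒱, λᵀA(X̃ − X) = 0 for λ ∈ 𝒲, CX̃ = H. (13)

They retain the sign and complementarity conditions of Definition 2.1. At each variable a_i or a′_j, both the row of X̃ and the column of S̃ are zero. The new levers satisfy all their conditions except those on orders, which Step 4 will supply.

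*Step 3: conflicting cells are fixed.* Starting from D, keep adding a cell of I×J whenever the result is a lower set. Let D′ be the final set. Then |D′| ≤ |D| + |I||J|, which is (ii).

From now on, "open" refers to D′. Discard the levers, and the elements of I and J, whose indices are no longer open. The levers from Step 1 keep their order conditions, because j_{D′} ≥ j_D and i_{D′} ≥ i_D. The sets

Γ⁺ = {(i, j_{D′}(i)) : i ∈ I}, Γ⁻ = {(i_{D′}(j), j) : j ∈ J}

are disjoint, since a common cell would lie in I×J and could still be added to D′.

*Step 4: all other entries move.* For ε > 0, let Δ be zero on D′. For (i,j) ∉ D′, put

Δ_{ij} = ±ε^{p+q+1−i−j},

with the minus sign exactly on Γ⁻.

Let T ∈ ℝ^{p×p} have column Cuⁱ for open i and e_i otherwise. Let U ∈ ℝ^{q×q} have row −(yʲ)ᵀB for open j and e_jᵀ otherwise. Then T is unit lower triangular, U is unit upper triangular, and neither depends on ε. Put Φ = T⁻¹Δ and Ψ = −ΔU⁻¹. Because D′ is a lower set, both matrices vanish on D′. Outside D′,

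Φ_{ij} = Δ_{ij}(1 + O(ε)), Ψ_{ij} = −Δ_{ij}(1 + O(ε)). (14)

Summing over open indices, define

X′ = X̃ + Σ_i uⁱΦ_{i·}, Λ′ = Λ + Σ_j Ψ_{·j}(yʲ)ᵀ, S′ = S̃ + Σ_j Ψ_{·j}(σʲ)ᵀ.

Then CX′ = H + TΦ and Λ′B = H − ΨU. Both equal H′ := H + Δ, which satisfies (iii).

We check the signs for small ε. For i ∈ I, row a_i of X′ is Φ_{i·}. By (14) it has order j_{D′}(i), and its leading entry is positive because Γ⁺ is disjoint from Γ⁻. Any other row a is changed only by levers uⁱ from Step 1 with uⁱ_a ≠ 0. Such a lever changes it only in columns j ≥ j_{D′}(i) ≥ ord(X̃_{a·}). The row therefore keeps its order and its positive leading entry.

Likewise, for j ∈ J, column a′_j of S′ is Ψ_{·j}. It has order i_{D′}(j), and its leading entry is positive because Δ is negative on Γ⁻. Every other changed column keeps its order and its positive leading entry.

The only rows that become nonzero are the a_i, and the only such columns are the a′_j. So complementarity holds, and S′X′ = 0. All levers now satisfy their order conditions. Fix ε small enough for these statements and for the entries of Λ′ to stay in ]−2,2[.

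*Step 5: a matrix realizes the new certificate.* Let 𝒱⁺ be the span of 𝒱 and the unit vectors of the variables in the remaining unused reserves. Define 𝒲⁺ in the same way from 𝒲 and the equations of those reserves. Put

R = B − AX′ = A(X − X̃) − Σ_i AuⁱΦ_{i·},

Q = C − S′ − Λ′A = S − S̃ − Σ_j Ψ_{·j}(Aᵀyʲ + σʲ)ᵀ.

By (13), the orthogonality of the levers and Definition 3.1(a), we have λᵀR = 0 on 𝒲⁺ and Qv = 0 on 𝒱⁺. Moreover,

Λ′R = H′ − Λ′AX′ = QX′. (15)

The projection of 𝒱⁺ onto the K + q spare variables of the current reserve has dimension at most K. On these variables, replace X′ by a positive matrix whose q columns are independent modulo that projection. On the K + p spare equations, replace Λ′ by a matrix with entries in ]−1,1[ whose p rows are independent modulo the projection of 𝒲⁺. The corresponding columns of A, C and S′, and rows of A and B, are zero. Hence R, Q and all properties established above are unchanged.

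By this independence there are Y ∈ ℝ^{q×n} and Z ∈ ℝ^{m×p} with

YX′ = I_q, Yv = 0 on 𝒱⁺, Λ′Z = I_p, λᵀZ = 0 on 𝒲⁺.

Set

A′ = A + RY + ZQ − ZΛ′RY.

Using (15), we obtain A′X′ = B and Λ′A′ = C − S′. So (X′,Λ′) is a certificate for (A′,B,C) of value H′. Also A′v = Av on 𝒱⁺ and λᵀA′ = λᵀA on 𝒲⁺. This proves (i), leaves the remaining unused reserves unchanged, and preserves the orthogonality of all levers. The result is a state. □

### Appendix B

**Proof of Lemma 3.3.** For the ready cell (i,j), solve min{Ĉx : Âx = B̂, x ≥ 0} with the data (11). By Lemma 3.2 its value is H_{ij}. Write the primal and dual solutions as (v,ζ) and (λ,−ζ′), and put

β = (ζ,1,0,…,0), γ = (ζ′,1,0,…,0).

Primal feasibility and optimality give β ∈ 𝒫_i. Dual feasibility gives Aᵀλ ≤ Cᵀγ, and shows that the first j − 1 entries of η = Hᵀγ − Bᵀλ are nonpositive. Dual optimality gives η_j = 0. Since η ⪰ 0 by (3), its first j entries vanish, so γ ∈ 𝒬_j.

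For large κ′, the vectors βʲ(κ′) − β and γⁱ(κ′) − γ are κ-steep and supported on [j−1] and [i−1], respectively. Such an integer κ′ ≥ κ can be found without a call. The earlier cells in row i and column j are κ-good, so by (12) these differences lie in 𝒫_i and 𝒬_j. Adding β and γ shows that (i,j) is κ′-good. □

**Proof of Lemma 3.4.** Write βʲ = βʲ(κ) and γⁱ = γⁱ(κ). For j ∈ J and i ∈ I, request

vʲ ∈ arg min {γ^{i_1}(κ+1)ᵀCv : Av = Bβʲ, v ≥ 0},

λⁱ ∈ arg max {λᵀBβ^{j_1}(κ+1) : Aᵀλ ≤ Cᵀγⁱ}.

The test fails if one of these LPs has no optimal solution. Otherwise put ξʲ = Cvʲ − Hβʲ and ηⁱ = Hᵀγⁱ − Bᵀλⁱ. The test succeeds exactly when, for all (i,j) ∈ I×J,

ord(ξʲ) > i_0, ord(ηⁱ) > j_0, (γⁱ)ᵀCvʲ = (λⁱ)ᵀBβʲ. (16)

Since the block is ready, these conditions involve only known entries of H. The last one is equivalent to

(γⁱ)ᵀξʲ + (βʲ)ᵀηⁱ = 0. (17)

Suppose that the test succeeds. We show by induction on i + j that ξʲ_i = ηⁱ_j = 0 on I×J. The entries of ξʲ before position i, and those of ηⁱ before position j, vanish by (16) and induction. So (17) reads ξʲ_i + ηⁱ_j = 0. Both terms are nonnegative by (2) and (3), and hence both vanish. Every cell of the block is therefore κ-good. The equations (Hβʲ)_i = c_iᵀvʲ then give H_{IJ} by forward substitution.

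Conversely, suppose that all cells of the block are κ-good, so that all cells of [i_1]×[j_1] are. Fix j ∈ J and a feasible v for the jth minimization, and put ξ = Cv − Hβʲ. For i ≤ i_1, take a vector λ that shows γⁱ ∈ 𝒬_j. Weak duality gives

(γⁱ)ᵀCv ≥ λᵀBβʲ = (γⁱ)ᵀHβʲ,

that is, (γⁱ)ᵀξ ≥ 0. Since βʲ ∈ 𝒫_{i_1}, some feasible v makes all these i_1 numbers zero. By (12), γ^{i_1}(κ+1) is a strictly positive combination of γ¹,…,γ^{i_1}. So the minimum is attained, and every minimizer makes all these numbers zero. Thus ord(ξʲ) > i_1.

The symmetric argument shows that each maximum is attained and that ord(ηⁱ) > j_1 for every maximizer. Then (17) and (16) hold, and the test succeeds. □
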